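# A short proof of asymptotic normality and variance reduction in feature hashing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feature hashing compresses high-dimensional vectors into short sketches from which inner products can be estimated. Verma, Pratap and Thakur (2022) showed that the joint sketch of two vectors is asymptotically normal. From this theorem they derived the variances of a control variate (CV) estimator and a maximum likelihood estimator (MLE). We prove the theorem by comparing two explicit products, without invoking a central limit theorem or computing the inverse of the covariance matrix. The argument gives a rate and enlarges the admissible sketch size from $N=o(D^{\delta/(2(\delta+2))})$ to the optimal $N=o(D)$, where $D$ is the input dimension. We also give short proofs of both variance formulas that do not use normality.

**Keywords** Feature hashing · Asymptotic normality · Characteristic function · Control variate · Maximum likelihood estimator

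## 1 Introduction

Many learning algorithms access their data only through inner products. When the number of features is very large, it pays to replace each data point by a short random sketch and compute with the sketches. Feature hashing is one of the cheapest ways of doing so: it sends each feature, with a random sign, to one random bin.

**Definition 1** (Feature hashing, Weinberger et al. 2009) Let $g(1),\dots,g(D)$ be uniform on $\{-1,+1\}$ and $h(1),\dots,h(D)$ uniform on $\{1,\dots,N\}$, all independent. The sketches $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^N$ of $\mathbf a,\mathbf b\in\mathbb R^D$ are
$$\alpha_k=\sum_{j:\,h(j)=k}g(j)a_j,\qquad \beta_k=\sum_{j:\,h(j)=k}g(j)b_j .$$

The usual estimator of $\lambda=\langle\mathbf a,\mathbf b\rangle$ is $Y=\langle\boldsymbol\alpha,\boldsymbol\beta\rangle$. Verma, Pratap and Thakur (2022), henceforth VPT, lower its variance in two ways when $m_1=\|\mathbf a\|^2$ and $m_2=\|\mathbf b\|^2$ are known.

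**The control variate estimator:** With $Z=\|\boldsymbol\alpha\|^2+\|\boldsymbol\beta\|^2$, they analyse
$$\hat Y_{CV}=Y+\hat c\,(Z-m_1-m_2),\qquad \hat c=-\frac{\lambda(m_1+m_2)}{m_1^2+m_2^2+2\lambda^2}. \tag{1}$$

**The maximum likelihood estimator:** Treating the sketch as a normal vector leads them to a real root $\hat Y_{MLE}$ of
$$F(r)=r^3-r^2Y+r\left(m_1\|\boldsymbol\beta\|^2+m_2\|\boldsymbol\alpha\|^2-m_1m_2\right)-m_1m_2Y. \tag{2}$$

Both analyses rest on their main theorem (VPT Theorem 4), which says that $[\boldsymbol\alpha,\boldsymbol\beta]$ is asymptotically normal.

### 1.1 Our contribution

- We give a short proof of the main theorem (Theorem 3). The characteristic function of the sketch is a product of averages of cosines, and each factor agrees to second order with a Gaussian factor. The only result we quote is Lévy's continuity theorem. The proof works for all $N=o(D)$, and the conclusion fails outside this range.
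- We compute the variance of $\hat Y_{CV}$ exactly, for all $N$ and $D$ (Theorem 5). This gives VPT Theorem 6, together with a lower-order term omitted there.
- We obtain the variance of $\hat Y_{MLE}$, stated in VPT Theorem 8, from a pointwise comparison with a CV estimator (Theorem 6). No relation between $N$ and $D$ is needed.

### 1.2 Related work

VPT prove normality with the multivariate Lyapunov theorem. To check its hypothesis, they compute the $2N\times2N$ covariance matrix of each summand, invert the sum, evaluate a Frobenius norm and estimate the Lyapunov ratio (their Eqs. (19)–(37)). Verma and Pratap (2025, Theorem 15) use the same argument and range of $N$ for one vector. Their Theorem 13 reaches $N=o(D)$ for a single bin.

The closest earlier result is that of Ahfock, Astle and Richardson (2021). They prove normality for fixed $N$ and any fixed number of vectors, under the weaker assumption that the largest leverage score tends to zero. Their proof is a reduction to a central limit theorem for triangular arrays.

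Each of these arguments has two layers: a general central limit theorem, and a verification of its hypotheses. Our proof needs only one. The symmetry of the signs makes every factor of the characteristic function real, with a Taylor remainder of known sign, and the whole estimate then takes a few lines.

Comparing characteristic functions factor by factor is a classical device (Billingsley 1995, Section 27). Minton and Price (2014) used the Fourier transform of the noise in a Count-Sketch bin to prove concentration bounds. Wang, Zhang and Dobriban (2024) prove asymptotic normality of quadratic forms in such sketches.

For the variance formulas, we use the expansion over colliding pairs with which Weinberger et al. (2009) computed $\mathrm{Var}[Y]$. The cubic (2) and its variance for Gaussian projections are due to Li, Hastie and Church (2006). Kang et al. (2026) show that the likelihood equation is a control variate fixed-point equation, and that the two methods have equal asymptotic variance in suitable exponential families. We borrow their fixed-point form and use it to bound the error for the actual sketch, which is not normal.

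**Organization of the paper:** Section 2 fixes the notation and assumptions. Section 3 proves the main theorem and then the two variance formulas. Section 4 concludes, and the appendix contains two supplementary arguments.

## 2 Background

**Table 1** Notations

| Symbol | Meaning |
|---|---|
| $\mathbf v_j$ | $(a_j,b_j)\in\mathbb R^2$ |
| $R$ | $\sum_{j}\lVert\mathbf v_j\rVert^4$ |
| $\mathbf w$ | $(\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_N)^T$ |
| $\mathbf W$ | $\mathbf V_D^{-1/2}\mathbf w$ |

Here all vector norms are Euclidean, and
$$\boldsymbol\Sigma=\begin{bmatrix}m_1&\lambda\\ \lambda&m_2\end{bmatrix},\qquad \mathbf V_D=\frac1N\begin{bmatrix}m_1\mathbf I_N&\lambda\mathbf I_N\\ \lambda\mathbf I_N&m_2\mathbf I_N\end{bmatrix}.$$

**Assumptions:** The vectors $\mathbf a,\mathbf b$ and the sketch size $N$ may depend on $D$. We assume that, for some $\delta>0$,
$$\frac1D\sum_{j=1}^D\|\mathbf v_j\|^{2+\delta}=O(1),\qquad \liminf_{D\to\infty}\frac{m_1m_2-\lambda^2}{D^2}>0. \tag{A}$$

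These are the hypotheses of VPT written out, since their expectations over the data are averages over coordinates. The first is their moment condition. The second is their nondegeneracy condition in the form used in their Eqs. (35)–(36), where $\mathbb E[a_i^2]\mathbb E[b_i^2]-\mathbb E[a_ib_i]^2$ is treated as a positive constant. A nonzero angle alone would not suffice, as $\mathbf a=D^{1/(2+\delta)}\mathbf e_1$ and $\mathbf b=D^{1/(2+\delta)}\mathbf e_2$ show.

VPT's definition mentions 2-universal hashing, but their proof uses the full independence of Definition 1. Pairwise independence is not enough. For example, take $N=1$, $D=2^n$, $\mathbf a=(1,\dots,1)$ and $g=(-1)^A$, with $A$ a uniformly random affine function on $\mathbb F_2^n$. Then $\alpha_1=0$ with probability $1-1/D$.

Put $p=\min\{2+\delta,4\}$. Under (A) there are constants $K,\kappa>0$ such that, for large $D$,
$$\sum_j\|\mathbf v_j\|^p\le KD,\qquad m_1+m_2\le KD,\qquad \boldsymbol\Sigma\succeq\kappa D\,\mathbf I_2. \tag{3}$$
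The first two bounds hold because $x^p$ and $x^2$ are at most $1+x^{2+\delta}$ for $x\ge0$. The third holds because the smaller eigenvalue of $\boldsymbol\Sigma$ is at least $\det\boldsymbol\Sigma/\operatorname{Tr}\boldsymbol\Sigma$. Since $\mathbf V_D$ consists of one copy of $\boldsymbol\Sigma/N$ for each bin, $\mathbf V_D\succeq(\kappa D/N)\mathbf I$.

**Convergence in growing dimension:** VPT do not specify a mode of convergence when $N$ grows. We use the following one.

**Definition 2** We write $\mathbf W\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf I)$ if $\mathbf P_D\mathbf W$ converges in distribution to $\mathcal N(\mathbf 0,\mathbf I_r)$ for every fixed $r$ and every deterministic sequence of $r\times2N$ matrices $\mathbf P_D$ with orthonormal rows.

For fixed $N$ this is ordinary convergence in distribution. Proposition 4 treats the alternative reading by smooth functions of all $2N$ coordinates.

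We need one classical theorem and two elementary inequalities.

**Theorem 1** (Lévy's continuity theorem; Billingsley 1995, Sections 26 and 29) *If the characteristic functions of random vectors $\mathbf X_D\in\mathbb R^r$ converge pointwise to that of $\mathbf X$, then $\mathbf X_D$ converges in distribution to $\mathbf X$.*

**Lemma 2**

(i) *If $2\le p\le4$ and $\phi(x)$ is either $\cos x$ or $e^{-x^2/2}$, then $0\le\phi(x)-(1-x^2/2)\le|x|^p$ for all real $x$.*

(ii) *If all $x_j,y_j\in[-1,1]$, then $\left|\prod_jx_j-\prod_jy_j\right|\le\sum_j|x_j-y_j|$.*

*Proof* In (i), the difference lies in $[0,x^4/8]$ by Taylor's theorem, and it is at most $x^2/2$ because $\phi\le1$. Now use $\min\{x^2,x^4\}\le|x|^p$. For (ii), change one factor at a time. □

## 3 Analysis

We begin with the main theorem.

**Theorem 3** *Assume (A). For all large $D$, all $N$ and all $\mathbf t\in\mathbb R^{2N}$,*
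$$\left|\mathbb E\,e^{\mathrm i\langle\mathbf t,\mathbf W\rangle}-e^{-\|\mathbf t\|^2/2}\right|\le\frac{K\|\mathbf t\|^p}{\kappa^{p/2}}\left(\frac ND\right)^{p/2-1}. \tag{4}$$
*Consequently, if $N=o(D)$, and in particular if $N=o\big(D^{\frac{\delta}{2(\delta+2)}}\big)$, then*
$$\mathbf V_D^{-1/2}\begin{bmatrix}\boldsymbol\alpha\\ \boldsymbol\beta\end{bmatrix}\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf I)\qquad\text{as }D\to\infty.$$

*Proof* Let $\mathbf s=\mathbf V_D^{-1/2}\mathbf t$, so that $\|\mathbf s\|^2\le N\|\mathbf t\|^2/(\kappa D)$. Put
$$c_{jk}=s_ka_j+s_{N+k}b_j,\qquad q_j=\frac1N\sum_{k=1}^Nc_{jk}^2 .$$
Then $\langle\mathbf t,\mathbf W\rangle=\langle\mathbf s,\mathbf w\rangle=\sum_jg(j)\,c_{j,h(j)}$ and $\|\mathbf t\|^2=\mathbf s^T\mathbf V_D\mathbf s=\sum_jq_j$. The features are hashed independently, so
$$\mathbb E\,e^{\mathrm i\langle\mathbf t,\mathbf W\rangle}=\prod_{j=1}^D\left(\frac1N\sum_{k=1}^N\cos c_{jk}\right),\qquad e^{-\|\mathbf t\|^2/2}=\prod_{j=1}^De^{-q_j/2}. \tag{5}$$

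By Lemma 2(i), the two $j$-th factors exceed $1-q_j/2$ by nonnegative amounts, which are at most $\frac1N\sum_k|c_{jk}|^p$ and $q_j^{p/2}$ respectively. Since $p\ge2$, both amounts are at most
$$\frac1N\Big(\sum_kc_{jk}^2\Big)^{p/2}\le\frac{\|\mathbf s\|^p\|\mathbf v_j\|^p}{N},$$
where the last step is the Cauchy–Schwarz inequality. The $j$-th factors therefore differ by no more than this.

By Lemma 2(ii) and (3), the two products differ by at most $\|\mathbf s\|^pKD/N$, which gives (4). Finally, take $\mathbf t=\mathbf P_D^T\boldsymbol\tau$ with $\boldsymbol\tau\in\mathbb R^r$ fixed. Then $\|\mathbf t\|=\|\boldsymbol\tau\|$, the right side of (4) tends to zero because $p>2$, and Theorem 1 applies. □

**Remark 1** (The range is optimal) Suppose $N\ge\eta D$ along a subsequence, for some $\eta>0$. The first bin is then empty with probability $(1-1/N)^D$, which stays bounded away from zero. On this event $W_1=0$, so $W_1$ is not asymptotically normal. Thus, under (A), the convergence in Theorem 3 holds if and only if $N=o(D)$.

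**Remark 2** VPT note that their theorem also holds with $g(j)\sim\mathcal N(0,1)$. So does ours: $\cos c_{jk}$ becomes $e^{-c_{jk}^2/2}$ in (5), and nothing else changes.

In VPT's range of $N$, one may also test against smooth functions of the entire sketch. The short proof, given in the appendix, does not even use Theorem 1.

**Proposition 4** *Assume (A), and let $\mathbf G\sim\mathcal N(\mathbf 0,\mathbf I_{2N})$. Uniformly over all $f\in C^4(\mathbb R^{2N})$ whose fourth derivative along every unit direction is bounded in absolute value by $1$,*
$$|\mathbb Ef(\mathbf W)-\mathbb Ef(\mathbf G)|=O\big(N^2D^{-\delta/(2+\delta)}\big).$$
*This tends to zero when $N=o\big(D^{\frac{\delta}{2(\delta+2)}}\big)$.*

### 3.1 Variance of the control variate estimator

Write $\varepsilon(c)=2\sum_j\left(a_jb_j+c\|\mathbf v_j\|^2\right)^2$.

**Theorem 5** *For all $N$, $D$ and nonzero $\mathbf a,\mathbf b$, the estimator $\hat Y_{CV}$ is unbiased, and*
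$$\mathrm{Var}[\hat Y_{CV}]=\mathrm{Var}[Y]-\frac{2\lambda^2(m_1+m_2)^2}{N(m_1^2+m_2^2+2\lambda^2)}+\frac{\varepsilon(0)-\varepsilon(\hat c)}N. \tag{6}$$
*Under (A), the last term is $o(\mathrm{Var}[Y])$ as $D\to\infty$, uniformly in $N$.*

*Proof* For $j<l$, let $\xi_{jl}=g(j)g(l)\mathbf 1\{h(j)=h(l)\}$. These variables have mean $0$ and variance $1/N$. They are uncorrelated, because a product of two different ones contains some sign exactly once. Expanding the definitions of $Y$ and $Z$ gives
$$Y-\lambda=\sum_{j<l}(a_jb_l+a_lb_j)\,\xi_{jl},\qquad Z-m_1-m_2=\sum_{j<l}2\langle\mathbf v_j,\mathbf v_l\rangle\,\xi_{jl}. \tag{7}$$

Hence $T_c=Y+c(Z-m_1-m_2)$ has mean $\lambda$. With $u_{jl}=a_jb_l+a_lb_j+2c\langle\mathbf v_j,\mathbf v_l\rangle$,
$$\begin{aligned}N\,\mathrm{Var}[T_c]&=\tfrac12\sum_{j,l}u_{jl}^2-\tfrac12\sum_ju_{jj}^2\\&=m_1m_2+\lambda^2+4c\lambda(m_1+m_2)+2c^2(m_1^2+m_2^2+2\lambda^2)-\varepsilon(c).\end{aligned}\tag{8}$$
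Subtracting the case $c=0$ from the case $c=\hat c$ gives (6).

The inequalities $2|\lambda|m_i\le m_i^2+\lambda^2$ give $|\hat c|\le\frac12$, so $\varepsilon(0)$ and $\varepsilon(\hat c)$ lie in $[0,2R]$. Under (A), the bounds (3) give $R\le(KD)^{4/p}=o(D^2)$, whereas $N\,\mathrm{Var}[Y]\ge\kappa^2D^2-2R$. □

**Remark 3** VPT Theorem 6 is (6) without the last term, and it must be read as an asymptotic statement. For $\mathbf a=(1,0)$ and $\mathbf b=(1,1)$, the first two terms on the right of (6) sum to $-11/(7N)$.

### 3.2 Variance of the maximum likelihood estimator

As in VPT, the likelihood is the $\mathcal N(\mathbf 0,\mathbf V_D)$ density at $\mathbf w$, viewed as a function of the unknown inner product. If it is unbounded at an endpoint $\pm\sqrt{m_1m_2}$, that endpoint counts as its maximizer.

**Theorem 6** *Every maximizer of the likelihood is a root of the cubic (2). Assume (A), and let $\hat Y_{MLE}$ be any real root of (2), selected as a function of the sketch. As $N,D\to\infty$ at arbitrary relative rates,*
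$$\mathrm{Var}[\hat Y_{MLE}]=(1+o(1))\,\frac{(m_1m_2-\lambda^2)^2}{N(m_1m_2+\lambda^2)}. \tag{9}$$

*Proof* Dividing $\mathbf a$ and $\mathbf b$ by their norms divides $\lambda$, the maximizers and the roots by $\sqrt{m_1m_2}$. It divides both sides of (9) by $m_1m_2$. We may therefore work with unit vectors. All we retain from (A) is that, after this rescaling, $R\to0$ and $1-\lambda^2$ stays bounded away from zero. Both facts follow from (A), (3) and the bound $R=o(D^2)$ above.

Up to a constant, the log-likelihood and its derivative are
$$L(r)=-\frac N2\left[\log(1-r^2)+\frac{Z-2rY}{1-r^2}\right],\qquad L'(r)=-\frac{N\,F(r)}{(1-r^2)^2},$$
where now $F(r)=(1+r^2)(r-Y)+r(Z-2)$. As $r\to\pm1$, we have $L(r)\to-\infty$ unless $Z\mp2Y=\|\boldsymbol\alpha\mp\boldsymbol\beta\|^2$ vanishes, in which case $F(\pm1)=0$. This proves the first claim.

Let $\psi(r)=r/(1+r^2)$. The equation $F(\hat Y_{MLE})=0$ and the definition (1) read
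$$\hat Y_{MLE}=Y-\psi(\hat Y_{MLE})(Z-2),\qquad \hat Y_{CV}=Y-\psi(\lambda)(Z-2).$$
Put $\Delta=|Y-\lambda|+|Z-2|$. Since $|\psi|\le\frac12$, the first identity gives $|\hat Y_{MLE}-\lambda|\le\Delta$. Since $|\psi'|\le1$, subtracting the two identities gives
$$|\hat Y_{MLE}-\hat Y_{CV}|\le|\hat Y_{MLE}-\lambda|\,|Z-2|\le\Delta^2 .$$

Taking fourth moments in (7), as detailed in the appendix, yields
$$\mathbb E[\Delta^4]=O\left(\frac1{N^2}+\frac{R^2}N\right). \tag{10}$$
The standard deviations of the two estimators thus differ by at most $\mathbb E[\Delta^4]^{1/2}=o(N^{-1/2})$. Finally, (8) gives
$$N\,\mathrm{Var}[\hat Y_{CV}]=1+\lambda^2-\frac{4\lambda^2}{1+\lambda^2}-\varepsilon(\hat c)=\frac{(1-\lambda^2)^2}{1+\lambda^2}+o(1),$$
and (9) follows. □

## 4 Conclusion

The asymptotic normality of feature hashing follows from comparing the two products in (5). Under the hypotheses of VPT, it holds in the sense of Definition 2 exactly when the average number of features per bin tends to infinity. The two variance formulas do not depend on this theorem. The CV formula follows from the orthogonality of the collision variables, and the MLE formula follows because, for unit vectors, the two estimators agree up to a quadratic error.

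## Appendix: remaining proofs

**Proof of Proposition 4:** We use the replacement method of Lindeberg (1922). Write $\mathbf W=\sum_j\mathbf X_j$, where
$$\mathbf X_j=g(j)\,\mathbf V_D^{-1/2}\left(a_j\mathbf e_{h(j)}+b_j\mathbf e_{N+h(j)}\right).$$
These vectors are independent and symmetric. Their covariances sum to $\mathbf I_{2N}$, because $\mathrm{Var}\langle\mathbf t,\mathbf W\rangle=\sum_jq_j=\|\mathbf t\|^2$. Take centered normal vectors $\mathbf G_j$ with the same covariances, independent of each other and of the $\mathbf X_j$. Their sum is distributed as $\mathbf G$, and
$$\mathbb E\|\mathbf G_j\|^4\le3\left(\mathbb E\|\mathbf G_j\|^2\right)^2\le3\,\mathbb E\|\mathbf X_j\|^4 .$$

Replace the $\mathbf X_j$ by the $\mathbf G_j$ one at a time, each time expanding $f$ to third order about the sum of the other summands. The moments of $\mathbf X_j$ and $\mathbf G_j$ agree up to order three. Step $j$ therefore changes the expectation by at most
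$$\frac{\mathbb E\|\mathbf X_j\|^4+\mathbb E\|\mathbf G_j\|^4}{24}\le\frac{\mathbb E\|\mathbf X_j\|^4}6.$$
Since $\|\mathbf X_j\|^2\le N\|\mathbf v_j\|^2/(\kappa D)$ and $\sum_j\mathbb E\|\mathbf X_j\|^2=2N$, the total change is at most $N^2\max_j\|\mathbf v_j\|^2/(3\kappa D)$. By (A), $\max_j\|\mathbf v_j\|^2=O(D^{2/(2+\delta)})$. □

**Proof of Equation (10):** Here $\sum_j\|\mathbf v_j\|^2=2$. Each sum in (7) has the form $Q=\sum_{j<l}u_{jl}\xi_{jl}$ with $|u_{jl}|\le2\|\mathbf v_j\|\|\mathbf v_l\|$, so it suffices to bound $\mathbb E[Q^4]$.

View each term in the expansion of $Q^4$ as a multigraph with four edges $\{j,l\}$. Averaging over the signs removes the term unless every degree is even. Three shapes remain.

- One edge taken four times, for which the product of the $\xi$'s has mean $1/N$.
- Two distinct edges taken twice each, for which the mean is $1/N^2$.
- A cycle on four vertices, for which the mean is $1/N^3$.

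The first shape contributes at most $\frac{16}N\sum_{j<l}\|\mathbf v_j\|^4\|\mathbf v_l\|^4\le8R^2/N$. Each term of the other two shapes contributes at most $16N^{-2}\prod_{\nu=1}^4\|\mathbf v_{j_\nu}\|^2$, where $j_1,\dots,j_4$ lists each vertex with multiplicity half its degree. A given list arises from a bounded number of terms. These shapes therefore contribute $O\big(N^{-2}(\sum_j\|\mathbf v_j\|^2)^4\big)=O(N^{-2})$. □
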